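\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{A Short Proof of the Central Limit Theorems\\ for Martin-L\"of and Schnorr Random Numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cut a binary sequence into consecutive blocks of lengths $1,2,3,\ldots$ and regard the standardized block sums as samples. Vuerinckx and Moreau showed that if the sequence is Martin-L\"of random, or merely Schnorr random, then the empirical moments of these samples tend to the standard normal moments, and their empirical distribution function tends uniformly to the standard normal one. We give a short proof by averaging exponentials of the samples instead of their powers. Exponentials are positive, so Chebyshev's inequality along a subsequence suffices, and their expectations factor, so no moments have to be computed. The only limit theorem of probability that we quote is L\'evy's continuity theorem. With one extra covariance estimate, the argument also gives the almost sure central limit theorem at Schnorr random sequences, for uniformly computable, independent and identically distributed increments with mean $0$ and variance $1$.
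\end{abstract}

\section{Introduction}

A limit theorem about coin tosses can be read in two ways. In probability theory, it describes a measure on the space of binary sequences. In algorithmic information theory, where Martin-L\"of \cite{ML} and Schnorr \cite{Schnorr} gave criteria for calling one given sequence random, one asks whether every sequence that meets the criterion obeys the theorem. For the strong law of large numbers (SLLN), this question makes sense as it stands. For the central limit theorem (CLT), one must first extract a distribution from a single sequence.

Vuerinckx and Moreau \cite{VM} did this by taking the standardized sums $X_1,X_2,\ldots$ of longer and longer blocks of digits. Their main result \cite[Theorem 3.5]{VM} says that the empirical moments and the empirical cumulative distribution function (CDF) of these samples have normal limits. Their proof, the only one we know of in the literature, has three parts. It derives an effective version of Kolmogorov's SLLN from a maximal inequality. It then estimates every moment $\E[X_n^m]$ by counting partitions, with the effective error term which that SLLN requires. Finally, it quotes the method of moments to reach the CDF.

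We work with $e^{tX_n}$ instead of $X_n^m$. The partial sums of these variables increase, so it is enough to control them at sparse times, and no maximal inequality is needed. The identity $\E[e^{tX_n}]=\cosh(t/\sqrt n)^n$ gives both their means and a bound on their variances, and replaces the counting of partitions. No rate for the convergence of the means is needed. Both halves of the theorem are then read off from one power series, without quoting the method of moments or the classical CLT.

The tools are old; the simplification lies in applying them to exponentials. The use of Chebyshev's inequality along a polynomial subsequence goes back to Rajchman (see Chung \cite[Section 5.1]{Chung}). Filling the gaps by monotonicity is familiar from Etemadi \cite{Etemadi} and also occurs in \cite[Section 4]{VM}. Closest to our Lemma \ref{slln} is the work of G\'acs, Hoyrup and Rojas \cite[proof of Theorem 3.31]{GHR}, who used the subsequence argument at Schnorr random points for bounded observables of mixing systems. Lemma \ref{mgf} is a variant of Curtiss's continuity theorem \cite{Curtiss}. We prove both lemmas in full.

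Section \ref{main_section} contains the whole proof of the main theorem. Section \ref{variations} treats other sampling schemes, and Section \ref{asclt_section} treats the almost sure central limit theorem (ASCLT), which is the second result of \cite{VM}.

\section{Preliminaries}\label{prelim}

Background on the notions below can be found in Downey and Hirschfeldt \cite{DH}.

\medskip
\textbf{Notation and measure theory} We write $2^\N$ for the space of binary sequences $\omega=\omega_1\omega_2\ldots$ and $\mu$ for the fair coin-tossing measure, to which $\E$, $\Var$ and $\Cov$ refer. A \textit{cylinder} consists of all sequences with a given finite prefix. The standard normal distribution has CDF $\Phi$ and moments $\nu_m\geq0$, with $\sum_{m\geq0}\nu_mz^m/m!=e^{z^2/2}$. We use L\'evy's continuity theorem \cite[Theorem 26.3]{Billingsley} in this form: if probability measures $P_k$ on $\R$ satisfy $\int e^{isx}\,dP_k(x)\to e^{-s^2/2}$ for every real $s$, then their CDFs tend to $\Phi$ pointwise.

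\medskip
\textbf{Computability theory} Functions $V_j:2^\N\to\R$ are \textit{uniformly computable} if one Turing machine, given $j$, a rational $\epsilon>0$ and any oracle $\omega$, returns a rational within $\epsilon$ of $V_j(\omega)$. For fixed $j$ and $\epsilon$, compactness of $2^\N$ bounds the running time over all oracles, and a bound can be found by search. So we can compute the full table of a \textit{step function} (a rational-valued function of finitely many digits) that is everywhere within $\epsilon$ of $V_j$. Averaging this table computes $\E[V_j]$ to within $\epsilon$.

\medskip
\textbf{Algorithmic randomness} A \textit{Martin-L\"of test} is a sequence of sets $U_n$ with $\mu(U_n)\leq2^{-n}$, each a union of cylinders that one algorithm lists when given $n$. It is a \textit{Schnorr test} if $\mu(U_n)$ can also be computed from $n$ to any precision. A sequence is \textit{Martin-L\"of random} (MLR) if it lies outside $\bigcap_nU_n$ for every Martin-L\"of test, and \textit{Schnorr random} if it does so for every Schnorr test. In particular, MLR sequences are Schnorr random.

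\section{A central limit theorem for block samples}

\subsection{Main theorem and proof}\label{main_section}

Put $r_i=2\omega_i-1$, so that the $r_i$ are independent fair signs. The sampling scheme of \cite{VM} is
\begin{equation}\label{scheme}
X_1=\frac{r_1}{\sqrt1},\qquad X_2=\frac{r_2+r_3}{\sqrt2},\qquad X_3=\frac{r_4+r_5+r_6}{\sqrt3},\qquad\ldots,
\end{equation}
where $X_n$ takes the next $n$ unused signs. The $X_n$ are independent and uniformly computable. Since $\cosh u=1+u^2/2+\mathcal O(u^4)$ near $0$, we have for every real $t$
\begin{equation}\label{cosh}
\E\big[e^{tX_n}\big]=\cosh(t/\sqrt n)^n\to e^{t^2/2}\qquad\text{as }n\to\infty.
\end{equation}

Two lemmas turn \eqref{cosh} into the theorem. The first passes from expectations to an individual sequence.

\begin{lemma}\label{slln}
Let $T_1\leq T_2\leq\cdots$ be uniformly computable functions $2^\N\to[0,\infty)$ with $\E[T_k]/k\to c\in\R$ and $\Var T_k=\mathcal O(k)$. Then $T_k(\omega)/k\to c$ for every Schnorr random $\omega$.
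\end{lemma}

The second involves neither random sequences nor computability.

\begin{lemma}\label{mgf}
Let $P_k$ be finitely supported probability measures on $\R$ with CDFs $F_k$, and put $M_k(z)=\int e^{zx}\,dP_k(x)$. If $M_k(t)\to e^{t^2/2}$ for every rational $t$, then $\int x^m\,dP_k(x)\to\nu_m$ for every integer $m\geq0$, and $F_k\to\Phi$ uniformly.
\end{lemma}

We first deduce the main theorem and prove the lemmas afterwards.

\begin{theorem}[Vuerinckx and Moreau]\label{main}
Let $\omega$ be Schnorr random (for instance, MLR), and let $X_n$ be given by \eqref{scheme}. Then, as $k\to\infty$:
\begin{enumerate}
\item For every integer $m\geq0$,
\[ \frac1k\sum_{n\leq k}X_n(\omega)^m\to\nu_m. \]
\item The empirical CDFs $\widehat F_k(x)=\frac1k\#\{n\leq k\mid X_n(\omega)\leq x\}$ satisfy
\[ \sup_x|\widehat F_k(x)-\Phi(x)|\to0. \]
\end{enumerate}
\end{theorem}

\begin{proof}
Fix a rational $t$. The functions $T_k=\sum_{n\leq k}e^{tX_n}$ are positive, increasing in $k$ and uniformly computable. By \eqref{cosh}, $\E[T_k]/k\to e^{t^2/2}$. By independence and \eqref{cosh} at $2t$,
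\[ \Var T_k\leq\sum_{n\leq k}\E\big[e^{2tX_n}\big]=\mathcal O(k). \]
Lemma \ref{slln} gives $T_k(\omega)/k\to e^{t^2/2}$. This is the hypothesis of Lemma \ref{mgf} for the empirical measures $P_k=\frac1k\sum_{n\leq k}\delta_{X_n(\omega)}$, and both statements follow.
\end{proof}

\begin{proof}[Proof of Lemma \ref{slln}]
Choose a positive integer $C$ with $\Var T_k\leq Ck$ for all $k$. The functions
\[ V_j=\frac{T_{j^4}-\E[T_{j^4}]}{j^3} \]
are uniformly computable, and $\E[V_j^2]\leq C/j^2$. Compute a step function $W_j$ within $1$ of $V_j$, and let $A_j=\{|W_j|>2\}$. This is a finite union of cylinders, computable from $j$. We have $|V_j|>1$ on $A_j$ and $|V_j|\leq3$ off $A_j$. Chebyshev's inequality gives $\mu(A_j)\leq C/j^2$, and hence $\sum_{j>J}\mu(A_j)\leq C/J$.

It follows that the sets $U_n=\bigcup_{j>C2^n}A_j$ form a Schnorr test: $\mu(U_n)\leq2^{-n}$, and stopping the union at $j=J$ computes $\mu(U_n)$ to within $C/J$. A Schnorr random $\omega$ lies outside some $U_n$, so $|V_j(\omega)|\leq3$ for all large $j$. Dividing by $j$, we get $T_{j^4}(\omega)/j^4\to c$. Finally, for $j^4\leq k<(j+1)^4$,
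\[ \frac{T_{j^4}(\omega)}{(j+1)^4}\leq\frac{T_k(\omega)}{k}\leq\frac{T_{(j+1)^4}(\omega)}{j^4}, \]
and both bounds tend to $c$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{mgf}]
For complex $z$ we have
\[ M_k(z)-e^{z^2/2}=\sum_{m\geq0}c_{k,m}z^m,\qquad c_{k,m}=\frac1{m!}\left(\int x^m\,dP_k(x)-\nu_m\right). \]
For each positive integer $R$, the inequality $e^{R|x|}\leq e^{Rx}+e^{-Rx}$ gives
\[ \sum_{m\geq0}|c_{k,m}|R^m\leq M_k(R)+M_k(-R)+e^{R^2/2}\leq B_R, \]
with $B_R$ independent of $k$, because $M_k(R)$ and $M_k(-R)$ converge.

The claim about moments is that $c_{k,m}\to0$ for each $m$. Suppose that this is known for all indices below $m$. For rational $0<t<1$,
\[ |c_{k,m}|\,t^m\leq\big|M_k(t)-e^{t^2/2}\big|+\sum_{j<m}|c_{k,j}|+B_1t^{m+1}. \]
Thus $\limsup_k|c_{k,m}|\leq B_1t$, and letting $t\to0$ completes the induction.

Next, fix a real $s$ and an integer $R>|s|$. The terms $c_{k,m}(is)^m$ tend to $0$ as $k\to\infty$, and their absolute values are at most $B_R(|s|/R)^m$, which is summable in $m$. Hence $M_k(is)\to e^{-s^2/2}$, and L\'evy's theorem gives $F_k\to\Phi$ pointwise. Uniformity follows by P\'olya's argument: if $N\geq2$ and $\Phi(x_j)=j/N$ for $0<j<N$, then monotonicity of the CDFs gives
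\[ \sup_x|F_k(x)-\Phi(x)|\leq\frac1N+\max_{0<j<N}|F_k(x_j)-\Phi(x_j)|. \]
Let $k\to\infty$ and then $N\to\infty$.
\end{proof}

\subsection{Alternative versions}\label{variations}

Vuerinckx and Moreau also consider other block lengths. They ask what happens when blocks overlap, or when each sign is replaced by a function of several digits \cite[Section 3.2]{VM}. One covariance estimate lets us address these variations together.

From now on, let $\xi_1,\xi_2,\ldots:2^\N\to\R$ be uniformly computable, independent and identically distributed (iid), with mean $0$ and variance $1$. The basic example is $\xi_i=r_i$. For nonempty finite sets of indices $I$ and $J$, put
\[ Y_I=\frac1{\sqrt{|I|}}\sum_{i\in I}\xi_i,\qquad\rho(I,J)=\frac{|I\cap J|}{\sqrt{|I||J|}}\in[0,1]. \]

\begin{lemma}\label{cov}
Fix $t\in\R$. Then $\E[e^{tY_I}]\to e^{t^2/2}$ as $|I|\to\infty$, and there is a constant $C>0$ such that $\Cov(e^{tY_I},e^{tY_J})\leq C\rho(I,J)$ for all $I$ and $J$.
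\end{lemma}

\begin{theorem}\label{general}
Let the $\xi_i$ be as above. Let $I_1,I_2,\ldots$ be nonempty finite sets, computable from $n$ as explicit lists, with $|I_n|\to\infty$ and $\sum_{l,n\leq k}\rho(I_l,I_n)=\mathcal O(k)$. Then Theorem \ref{main} holds with $Y_{I_n}$ in place of $X_n$.
\end{theorem}

\begin{proof}
For rational $t$, let $T_k=\sum_{n\leq k}\exp(tY_{I_n})$. Lemma \ref{cov} gives $\E[T_k]/k\to e^{t^2/2}$ and $\Var T_k=\mathcal O(k)$. Apply Lemmas \ref{slln} and \ref{mgf} as before.
\end{proof}

The condition on $\rho$ holds if the blocks are disjoint, or if each meets at most a fixed number of others. Their lengths need not tend to infinity effectively. We may also take $\xi_i=f(\omega_{(i-1)d+1},\ldots,\omega_{id})$ for any $f:\{0,1\}^d\to\R$ with computable values, mean $0$ and variance $1$.

For consecutive blocks of digits of a fixed length $N$, apply Lemma \ref{slln} to the number of times a given string occurs among the first $k$ blocks. At a Schnorr random sequence, each string then has limiting frequency $2^{-N}$. So the empirical moments and CDF of the standardized block sums tend to those of the law of $X_N$. These in turn have normal limits as $N\to\infty$, by \eqref{cosh} and Lemma \ref{mgf}.

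\begin{proof}[Proof of Lemma \ref{cov}]
Since $\xi_1$ is within $1$ of a step function, it is bounded, say $|\xi_1|\leq L$. Thus $\varphi(u)=\E[e^{u\xi_1}]$ equals $1+u^2/2+\mathcal O(|u|^3)$ near $0$, and $\varphi\geq1$ by Jensen's inequality. Put $a=t/\sqrt{|I|}$ and $b=t/\sqrt{|J|}$. Then $\E[e^{tY_I}]=\varphi(a)^{|I|}\to e^{t^2/2}$, and in particular these means have a common bound $B$. By independence,
\[ \E\big[e^{tY_I}e^{tY_J}\big]=\E\big[e^{tY_I}\big]\,\E\big[e^{tY_J}\big]\,\theta^{|I\cap J|},\qquad\theta=\frac{\varphi(a+b)}{\varphi(a)\varphi(b)}. \]
The Cauchy--Schwarz inequality and $|e^y-1|\leq|y|e^{|y|}$ give
\[ \varphi(a+b)-\varphi(a)\varphi(b)=\Cov\big(e^{a\xi_1}-1,\,e^{b\xi_1}-1\big)\leq|ab|\,e^{2|t|L}. \]
Hence $\theta\leq1+K/\sqrt{|I||J|}$ with $K=t^2e^{2|t|L}$. Writing $\rho=\rho(I,J)$, we obtain $\theta^{|I\cap J|}\leq e^{K\rho}\leq1+e^K\rho$, the last step by convexity on $[0,1]$. We can take $C=B^2e^K$.
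\end{proof}

\section{The almost sure central limit theorem}\label{asclt_section}

The ASCLT of Brosamler \cite{Brosamler} and Schatte \cite{Schatte} uses the nested blocks $\{1,\ldots,n\}$ with weights $1/n$. It was carried over to Schnorr random sequences in \cite[Section 4]{VM}. We prove it in the classical iid setting, and obtain the moments along with it. The summation of covariances below follows Lacey and Philipp \cite{LP}. For the use of characteristic functions in almost sure limit theorems, and for the almost sure convergence of moments, see Ibragimov and Lifshits \cite{IL}.

\begin{theorem}
Let $\xi_i:2^\N\to\R$ be uniformly computable and iid with mean $0$ and variance $1$, and let $Z_n=(\xi_1+\cdots+\xi_n)/\sqrt n$. If $\omega$ is Schnorr random, then as $N\to\infty$,
\[ \frac1{\log N}\sum_{n\leq N}\frac{\mathbf 1\{Z_n(\omega)\leq x\}}n\to\Phi(x)\qquad\text{and}\qquad\frac1{\log N}\sum_{n\leq N}\frac{Z_n(\omega)^m}n\to\nu_m, \]
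the former uniformly in $x\in\R$ and the latter for every integer $m\geq0$.
\end{theorem}

\begin{proof}
Fix a rational $t$, and put $G_N=\sum_{n\leq N}e^{tZ_n}/n$ and $H_N=\sum_{n\leq N}1/n\sim\log N$. Since $Z_n=Y_{\{1,\ldots,n\}}$, Lemma \ref{cov} gives $\E[G_N]/H_N\to e^{t^2/2}$ and
\[ \Var G_N\leq2C\sum_{n\leq N}\sum_{l\leq n}\frac1{l\,n}\sqrt{\frac ln}\leq4CH_N, \]
where we used $\sum_{l\leq n}l^{-1/2}\leq2\sqrt n$. So Lemma \ref{slln} applies to $T_k=G_{2^k}$, with $c=e^{t^2/2}\log2$. For $2^k\leq N<2^{k+1}$ we have $T_k\leq G_N\leq T_{k+1}$ and $H_N\sim k\log2$, and therefore $G_N(\omega)/H_N\to e^{t^2/2}$. Now apply Lemma \ref{mgf} to $P_N=H_N^{-1}\sum_{n\leq N}\frac1n\delta_{Z_n(\omega)}$ and use $H_N/\log N\to1$.
\end{proof}

\end{document}
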